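# Limits of global optimality tests for deep nonlinear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the rank test of Yun, Sra and Jadbabaie, which recognizes global minima among the critical points of a deep linear network, extends to their function space model of nonlinear networks. We first find the exact replacement for full rank: for generic targets, a critical point is a global minimum if and only if its end-to-end map is self-transverse. We then prove two lower bounds, each with a matching upper bound. With $d_x$ inputs and $d_y$ outputs, a data-independent certificate of optimality can cover a dense set of networks exactly when all hidden widths are at least $d_x+\min\{\lceil d_y/2\rceil,d_x+1\}$. Moreover, a constant number of Jacobian evaluations suffices to test optimality when $d_y\le d_x$, while exponentially many queries are necessary already for $d_y=d_x+1$. Under standard cryptographic assumptions, the latter problem stays hard when the network is given explicitly.

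## 1 Introduction

Training a neural network is a nonconvex problem, and gradient methods can in general only be expected to approach a critical point. One would then like to know whether that point is optimal. Worst-case theory is discouraging: training very small networks is NP-hard (Blum & Rivest, 1988), and even local optimality of a given point is hard to decide for general objectives (Murty & Kabadi, 1987).

Linear networks are an exception. Their local minima are global (Baldi & Hornik, 1989; Kawaguchi, 2016), and Yun et al. (2018) turned this picture into a test. For nondegenerate data and hidden widths at least $\min\{d_x,d_y\}$, a critical point is optimal exactly when the product of the weight matrices has full rank. This condition is necessary and sufficient, it holds for a dense set of networks, and it is cheap to check. Later work treated convex losses (Nouiehed & Razaviyayn, 2018), the singularities of the parametrization (Trager et al., 2020), and second-order critical points (Achour et al., 2021).

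Less is known in the function space model, where each layer is an arbitrary differentiable map. Building on Hardt & Ma (2017), Bartlett et al. (2018) proved that critical points with near-identity layers are optimal. Yun et al. (2018, Theorems 4.1 and 4.2) allowed any network that splits into an invertible part followed by a part with uniformly surjective Jacobian. To our knowledge these are the most general conditions available in this model, and they are only sufficient.

### 1.1 Our contributions

We determine which of the three properties of the rank test survive in function space.

- **An exact condition exists.** Theorem 2.1 identifies the largest set of networks on which criticality implies optimality for every data distribution. Theorem 2.2 gives a necessary and sufficient condition on the end-to-end map alone. For a linear map, this condition is full rank.

- **Density requires more width.** Theorem 2.4 shows that this largest set is dense if and only if the hidden widths are at least $d_x+\min\{\lceil d_y/2\rceil,d_x+1\}$. For $d_x=d_y=d$, the threshold rises from $d$ in the linear case to $\lceil 3d/2\rceil$. Below the threshold, there is an open set of networks, each of which is a suboptimal critical point for some distribution.

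- **Efficient checking fails with one extra output.** If $d_y\le d_x$, then $\lceil1/\delta\rceil$ Jacobian evaluations detect excess risk $\delta$ (Theorem 4.1). If $d_y>d_x\ge4$, the query complexity is $B^{\Theta(d_x)}$, where $B\ge\mathrm{poly}(d_x)$ bounds the conditioning (Theorem 4.2). This holds even with labeled samples and a Jacobian that is well conditioned on the whole data domain. Theorem 4.3 gives a computational version.

## 2 Optimality conditions and a lower bound on width

This section sets up the model, states the exact conditions, and gives the width at which they become generic.

### 2.1 Problem formulation and notation

Let $(X,Y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ have finite second moments. A network with $H\ge1$ hidden layers is a tuple $h=(h_1,\dots,h_{H+1})$ of maps $h_i:\mathbb R^{d_{i-1}}\to\mathbb R^{d_i}$, where $d_0=d_x$ and $d_{H+1}=d_y$. Write $h_{j:i}=h_j\circ\cdots\circ h_i$, with empty compositions equal to the identity. The end-to-end map is $F=h_{H+1:1}$, and the risk is
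$$L(h)=\tfrac12\,\mathbb E\|F(X)-Y\|^2.$$

**Assumptions.** Call a map *admissible* if it is $C^1$, vanishes at $0$, and grows at most linearly. We assume that the layers and the target $h^*(x)=\mathbb E[Y\mid X=x]$ are admissible, and that
$$k:=\min_{1\le i\le H}d_i\ \ge\ \min\{d_x,d_y\}.$$
This is the model of Yun et al. (2018, Section 4), with continuity of derivatives added. The target can be realized in the first or the last layer, with the other layers copying coordinates. Hence the optimal risk $L^*$ satisfies
$$L(h)-L^*=\tfrac12\,\mathbb E\|r\|^2,\qquad r:=F(X)-h^*(X).$$

**Notation.** Norms are Euclidean or operator norms, $Df$ is the Jacobian of $f$, and smooth means $C^\infty$. Let $Q=[-1,1]^{d_x}$. Throughout, $K$ is a closed set containing $0$ and the support of $X$. Define
$$z_i(x)=h_{i:1}(x),\qquad Z_i=z_i(X),\qquad J_i(x)=Dh_{H+1:i+1}(z_i(x)).$$
Thus $J_{H+1}=I$, $J_{i-1}=J_i\,Dh_i(z_{i-1})$, and $DF=J_i\,Dz_i$. For a smooth compactly supported direction $\eta$ with $\eta(0)=0$, differentiation under the expectation gives
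$$\langle D_{h_i}L(h),\eta\rangle=\mathbb E\big[r^TJ_i(X)\,\eta(Z_{i-1})\big].\tag{1}$$
We call $h$ *critical* if (1) vanishes for all such $\eta$ and all $i$. Every Fréchet critical point has this property. In all our examples, $X$ is bounded and (1) vanishes for every admissible $\eta$, so they are also critical in the sense of Yun et al.

### 2.2 Necessary and sufficient conditions

A hidden layer causes trouble only if it merges two inputs at a point where the remaining layers are singular. Define the exceptional set
$$S_K(h)=\big\{x\in K:\ \exists\, i\in\{1,\dots,H\},\ x'\in K\setminus\{x\}\ \text{ with }\ z_i(x)=z_i(x'),\ \operatorname{rank}J_i(x)<d_y\big\},$$
and let $\mathcal V_K=\{h:S_K(h)=\emptyset\}$.

**Theorem 2.1.** *At a critical point $h$, we have $r=0$ almost surely on the event $X\notin S_K(h)$. In particular, every critical point in $\mathcal V_K$ is a global minimum. Conversely, every $h\notin\mathcal V_K$ is a suboptimal critical point for some distribution with $X\in K$.*

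Thus every sufficient condition that does not look at the data describes a subset of $\mathcal V_K$.

Following standard terminology, call $F$ *self-transverse on $K$* if, for all $x,x'\in K$,
$$x\ne x',\quad F(x)=F(x')\quad\Longrightarrow\quad\operatorname{rank}\begin{bmatrix}DF(x)&DF(x')\end{bmatrix}=d_y.$$

**Theorem 2.2.** *If $F$ is self-transverse on $K$, then $h\in\mathcal V_K$. Now suppose that $K$ is the support of $X$, that $K$ is the closure of its interior, and that $h^*$ is self-transverse on $K$. Then a critical point is a global minimum if and only if $F$ is self-transverse on $K$.*

On a set with interior, a linear map is self-transverse exactly when it has full rank. A scalar function is self-transverse exactly when no two of its critical points share a value.

The smallest singular value also has a nonlinear counterpart:
$$\sigma_K(F)=\inf_{\substack{x\ne x'\in K\\ \|v\|=1}}\max\left\{\frac{\|F(x)-F(x')\|}{\|x-x'\|},\ \|DF(x)^Tv\|,\ \frac{\|(DF(x)-DF(x'))^Tv\|}{\|x-x'\|}\right\}.$$
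If $F$ is linear and $K$ has interior, then $\sigma_K(F)=\sigma_{\min}(F)$. In general, $\sigma_K(F)>0$ implies self-transversality. The next proposition, proved in Appendix B, shows that the assumption on the target is generic and that the condition also controls approximate critical points.

**Proposition 2.3.**

1. *Let $f:\mathbb R^{d_x}\to\mathbb R^{d_y}$ be smooth. For almost every matrix $A$, the map $f_A(x)=f(x)+Ax$ has $\sigma_K(f_A)>0$ for every compact $K$.*
2. *Let $K$ be compact and $\sigma_K(F)>0$. Suppose that $Dz_1,\dots,Dz_H$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz on $K$. Then the $L^2$ gradients $g_i$, defined in (2) below, satisfy*
$$2(L(h)-L^*)\le\mathbb E\|g_{H+1}\|^2+\frac{\Lambda^2}{\sigma_K(F)^2}\sum_{i=1}^H\mathbb E\|g_i\|^2.$$

### 2.3 The width threshold

A generic target is self-transverse, but the map computed by a generic narrow network need not be. Give smooth networks the topology of $C^s$ convergence of the layers on compact sets, for any fixed $2\le s\le\infty$. With $a_+=\max\{a,0\}$, put
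$$b=d_x-(k-d_x)_+-(k-d_y+1)_+.$$

**Theorem 2.4.** *For every depth and every choice of widths:*

1. *There is a finite-dimensional space $\Theta$ of smooth perturbations such that, for every smooth $h$ and almost every $\theta\in\Theta$, the set $S_{\mathbb R^{d_x}}(h+\theta)$ is empty if $b<0$ and has Hausdorff dimension at most $b$ otherwise.*
2. *If $b\ge0$, there is a nonempty open set of smooth networks, each of which is a suboptimal critical point for some distribution in which $h^*$ is smooth and $X$ has a smooth density on a $b$-dimensional submanifold of $Q$.*

*Consequently, $\mathcal V_Q$ is dense among smooth networks if and only if*
$$k\ge d_x+\min\{\lceil d_y/2\rceil,\ d_x+1\}.$$

**Remarks.** For $C^1$ layers, $\mathcal V_K$ contains the regions of Bartlett et al. (2018) and Yun et al. (2018), since there each $z_i$ is injective or $J_i$ is everywhere surjective. For linear layers, the definition of $\mathcal V_K$ reduces to the submersion criterion of Trager et al. (2020, Theorem 4), which is the closest earlier result to Theorem 2.1. The branch $2d_x+1$ of the threshold is the embedding dimension of Whitney (1936), used for networks by Puthawala et al. (2022). The branch $d_x+\lceil d_y/2\rceil$ arises because collisions and singularities may both occur, provided they miss each other. For related genericity results on scalar networks, see Kuehn & Kuntz (2024).

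## 3 Analysis of the optimality conditions

We now prove Theorems 2.1, 2.2 and 2.4.

### 3.1 A decomposition of the residual

We express criticality through conditional expectations, in the spirit of the self-consistency condition of Hastie & Stuetzle (1989). Define
$$P_i\xi=\mathbf 1\{Z_i\ne0\}\,\mathbb E[\xi\mid Z_i],\qquad 0\le i\le H.$$
This is the orthogonal projection in $L^2$ onto the functions of $Z_i$ that vanish at $0$. The ranges decrease with $i$, because $Z_i=h_i(Z_{i-1})$ and $h_i(0)=0$. Also, $P_0r=r$.

The matrix $J_i(X)$ is a function of $Z_i$, and hence of $Z_{i-1}$. Therefore (1) equals $\mathbb E[g_i^T\eta(Z_{i-1})]$, where
$$g_i=J_i(X)^TP_{i-1}r.\tag{2}$$
Test functions supported away from $0$ determine $g_i$ on $\{Z_{i-1}\ne0\}$, and $g_i$ vanishes elsewhere. So $h$ is critical if and only if every $g_i$ is zero almost surely.

**Lemma 3.1.** *Let $r_i=P_{i-1}r-P_ir$ for $1\le i\le H$. Then:*

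1. *$r=g_{H+1}+\sum_{i=1}^Hr_i$, and the terms are orthogonal in $L^2$.*
2. *$J_i(X)^Tr_i=g_i-P_ig_i$.*
3. *$r_i=0$ almost surely on the event $U_i$ that $Z_i$ has a unique preimage in $K$ under $z_i$.*

*If $J_i(X)$ is unbounded, part 2 is read on each event $\{\|Z_i\|\le R\}$.*

*Proof.* Part 1 holds because the projections are nested and $g_{H+1}=P_Hr$. For part 2, multiplication by a bounded function of $Z_i$ commutes with $P_i$, so $P_ig_i=J_i^TP_iP_{i-1}r=J_i^TP_ir$.

For part 3, the points with two preimages in $K$ form a $\sigma$-compact set, as does the image of any closed subset of $K$. Hence the points with a unique preimage form a Borel set, on which $z_i^{-1}$ is Borel. It follows that $\mathbf 1_{U_i}P_{i-1}r$ is a function of $Z_i$. It vanishes when $Z_i=0$, since on $U_i$ this forces $X=0$. So it is fixed by $P_i$, which gives $\mathbf 1_{U_i}r_i=0$. ∎

### 3.2 Proofs of Theorems 2.1 and 2.2

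*Proof of Theorem 2.1.* At a critical point, $g_{H+1}=0$ and $J_i^Tr_i=0$ for all $i$. If $X\notin S_K(h)$, then for each $i$ either $U_i$ occurs or $J_i(X)^T$ is injective. In both cases $r_i=0$, so $r=0$.

Conversely, suppose that $x\ne x'$, $z_i(x)=z_i(x')$ and $v^TJ_i(x)=0$ with $v\ne0$. For every layer $l$ and every direction $\eta$,
$$v^TJ_l(x)\,\eta(z_{l-1}(x))=v^TJ_l(x')\,\eta(z_{l-1}(x')).\tag{3}$$
Indeed, for $l\le i$ both sides vanish, because $J_i(x)=J_i(x')$ is a left factor of $J_l$ at both points. For $l>i$, both sides depend only on the common value of $z_i$.

If $x$ and $x'$ are nonzero, let $X$ be uniform on $\{x,x'\}$. Choose an admissible $\rho$ with $\rho(x)=v$ and $\rho(x')=-v$, and set $Y=F(X)-\rho(X)$. By (3), every derivative (1) vanishes, although $r\ne0$. If one of the two points is zero, say $x'$, take $X=x$ and $\rho(x)=v$. The right side of (3) is then zero, and the same conclusion follows. ∎

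*Proof of Theorem 2.2.* If $z_i(x)=z_i(x')$, then $F(x)=F(x')$ and
$$\begin{bmatrix}DF(x)&DF(x')\end{bmatrix}=J_i(x)\begin{bmatrix}Dz_i(x)&Dz_i(x')\end{bmatrix}.\tag{4}$$
For $x\neq x'$, self-transversality therefore forces $\operatorname{rank}J_i(x)=d_y$. So $h\in\mathcal V_K$, and Theorem 2.1 applies.

Under the additional assumptions, a global minimum has $F=h^*$ on $K$ by continuity. The Jacobians agree on the interior of $K$, and hence on $K$. So $F$ inherits self-transversality from $h^*$. ∎

### 3.3 Proof of Theorem 2.4

Observe first that
$$b=\min\{d_x,\ 2d_x-k,\ d_x+d_y-1-k,\ 2d_x+d_y-1-2k\}.\tag{5}$$
Thus $b<0$ exactly when $k\ge2d_x+1$ or $2k\ge2d_x+d_y$. The final assertion then follows from parts 1 and 2 and Theorem 2.1.

We use the parametric transversality theorem (Guillemin & Pollack, 1974, Chapter 2, §3) in the following form.

**Lemma 3.2.** *Let $\Theta$ be a Euclidean space, $N$ a $p$-dimensional manifold, and $\Psi$ a smooth map from an open subset of $\Theta\times N$ to $\mathbb R^q$. Suppose that $\partial\Psi/\partial\theta$ is surjective at every zero. Then, for almost every $\theta$, zero is a regular value of $\Psi(\theta,\cdot)$. In particular, the zero set of $\Psi(\theta,\cdot)$ is empty or a manifold of dimension $p-q$.*

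**Part 1.** Let $\Theta$ consist of the tuples whose components have the form $\eta(u)=e^{-\|u\|^2}q(u)$, where $q$ is a polynomial map of degree at most two with $q(0)=0$. These maps have two properties.

- (a) If $z\ne z'$, then $\eta(z)-\eta(z')$ can be prescribed arbitrarily. Assuming $z\ne0$, use vector multiples of $\langle u,z\rangle\langle u-z',z-z'\rangle$.
- (b) For any $z$, the matrix $D\eta(z)$ can be prescribed arbitrarily subject to $\eta(z)=0$. Use $q(u)=\langle u,z\rangle A(u-z)$ if $z\ne0$, and $q(u)=Au$ otherwise.

Compute $z_i$ and $J_i$ for the network $h+\theta$. Let $x$ be exceptional at layer $i$, with partner $x'$ and a unit vector $v$ satisfying $v^TJ_i(x)=0$. Let $j\le i$ be the first layer at which $x$ and $x'$ collide. Let $l>i$ be the first later index with $v^TJ_l(x)\ne0$, which exists because $J_{H+1}=I$. Then
$$\begin{aligned}\Psi_1&:=z_j(x)-z_j(x')=0,&\qquad z_{j-1}(x)&\ne z_{j-1}(x'),\\ \Psi_2&:=J_{l-1}(x)^Tv=0,&J_l(x)^Tv&\ne0.\end{aligned}$$

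Fix $j<l$, and consider each map on the open set given by the condition on its right. Each has at least $k$ components. By (a), varying layer $j$ moves $\Psi_1$ in any direction.

Now vary layer $l$ by a map $\eta$ that vanishes at $z_{l-1}(x)$. This changes neither $\Psi_1$, nor any activation of $x$, nor $J_l(x)$. It changes $\Psi_2$ by $D\eta(z_{l-1}(x))^TJ_l(x)^Tv$, which is arbitrary by (b).

Lemma 3.2 therefore applies to $\Psi_1$ in the variables $(x,x')$, to $\Psi_2$ in $(x,v)$, and to $(\Psi_1,\Psi_2)$ in $(x,x',v)$. Here $v$ ranges over a sphere of dimension $d_y-1$. For almost every $\theta$, the three zero sets have dimensions bounded by the last three numbers in (5), and are empty when the bound is negative. Every exceptional point of type $(j,l)$ lies in the projection of each zero set. Projection does not increase Hausdorff dimension, and there are finitely many types. This proves part 1.

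**Part 2.** We build a collision at a singular point that survives perturbation. Put
$$\alpha=(k-d_x)_+,\qquad\beta=(k-d_y+1)_+,\qquad\gamma=k-2\alpha.$$
If $k\le d_x$, then $\gamma=k$. Otherwise $\gamma=d_x-\alpha$. Since $b\ge0$, we have $\beta\le\gamma\le d_x-\alpha$ in both cases. Also, $k-\beta\le d_y-1$.

Choose distinct nonzero points $a,a'$ in the interior of $Q$, and a nonzero $z^\circ\in\mathbb R^k$. For $s\in\mathbb R^{d_x-\alpha}$, let $\Pi s$ denote its first $\gamma$ coordinates. For small $s,s'$, small $u,u'\in\mathbb R^\alpha$ and small $\zeta\in\mathbb R^k$, define
$$\begin{aligned}f(a+(s,u))&=z^\circ+(\Pi s,u,0),\\ f(a'+(s',u'))&=z^\circ+(\Pi s',0,u'),\\ g(z^\circ+\zeta)&=\Big(\tfrac12\textstyle\sum_{i\le\beta}\zeta_i^2,\ \zeta_{\beta+1},\dots,\zeta_k,\ 0,\dots,0\Big)\in\mathbb R^{d_y}.\end{aligned}$$
Extend $f$ and $g$ to smooth admissible maps using cutoffs. Let the first layer be $(f,0)$, let the intermediate layers copy the first $k$ coordinates, and let the last layer apply $g$ to them. At a hidden layer $p$ of width $k$, we have $h_{p:1}=f$ and $h_{H+1:p+1}=g$.

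Set $x=a+(s,u)$, $x'=a'+(s',u')$ and $v=(1,\nu,0)$, where $\nu\in\mathbb R^{k-\beta}$. Impose $s_i'=s_i$ for $i>\gamma$. Consider the $2k$ equations
$$z_p(x)-z_p(x')=0,\qquad J_p(x)^Tv=0.\tag{6}$$
Regard $t=(s_{\beta+1},\dots,s_{d_x-\alpha})\in\mathbb R^b$ as a parameter. The unknowns are
$$\omega=(s_1,\dots,s_\beta,\ u,\ \Pi s',\ u',\ \nu)\in\mathbb R^{2k}.$$
For our network, the left sides of (6) are $(\Pi s-\Pi s',u,-u')$ and $(s_1,\dots,s_\beta,\nu)$. This system is linear and is invertible in $\omega$. Its solution has $x=a+(0,t,0)$ and $x'=a'+(0,t,0)$.

A small $C^2$ perturbation of the layers perturbs (6) slightly in $C^1$ near the origin. By the inverse and implicit function theorems, every sufficiently close smooth network has a smooth solution $x(t),x'(t),v(t)$ near $t=0$, whose value and derivative at $0$ are close to the original ones. On a small ball, $x(\cdot)$ and $x'(\cdot)$ are therefore embeddings with disjoint images in $Q\setminus\{0\}$.

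Draw $t$ from a smooth density compactly supported in this ball, which is a point if $b=0$. Let $X$ be $x(t)$ or $x'(t)$ with equal probability. Choose a smooth admissible $\rho$ with $\rho(x(t))=v(t)$ and $\rho(x'(t))=-v(t)$ on the support, and put $Y=F(X)-\rho(X)$. Averaging (3) over $t$ shows that the perturbed network is critical. Its excess risk is $\frac12\mathbb E\|v(t)\|^2\ge\frac12$. ∎

## 4 Lower bounds for testing global optimality

Self-transversality concerns pairs of inputs, so it may be expensive to verify. We now ask whether any test can be efficient, including one that uses labels. Estimating $L(h)$ does not settle the question, because the noise level $L^*$ is unknown.

### 4.1 Problem formulation and notation

Fix the widths, a conditioning bound $B\ge1$, and $0<\delta\le1/8$. An *instance* consists of a distribution and a critical point $h$ of its risk.

**Assumptions.** The input $X$ is uniform on $Q$, and $\|Y-F(X)\|\le1$ almost surely. The layers are $C^3$, and the first three derivatives of $F$ have norm at most $B$ on $Q$.

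**Tests.** An instance is *positive* if $h$ is a global minimum and $\sigma_Q(h^*)\ge1/B$. It is *negative* if $L(h)-L^*\ge\delta$. A *test* is an adaptive randomized algorithm that accepts each positive instance and rejects each negative instance with probability at least $2/3$. As with the rank test, it must be sound for all targets, but needs to recognize optima only for nondegenerate ones.

A *query* returns either an independent sample $(X,Y)$, or the value and first three derivatives of a chosen $h_{j:i}$ at a chosen point.

### 4.2 The complexity of testing

The answer depends on whether $d_y$ exceeds $d_x$. The proofs are in Appendix A.

**Theorem 4.1.** *Let $d_y\le d_x$. Draw $\lceil1/\delta\rceil$ uniform points of $Q$, and accept if and only if $DF$ has rank $d_y$ at all of them. This procedure is a test.*

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. If $d_y>d_x\ge4$ and $B\ge d_x^{\,C}$, then every test needs at least*
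$$\tfrac13B^{d_x/C}$$
*queries in the worst case, and $B^{3d_x}$ queries suffice. The lower bound holds for every depth and all hidden widths at least $d_x$, even under the promise that $\sigma_{\min}(DF(x))\ge1/B$ for all $x\in Q$.*

In particular, a full-rank Jacobian on the data domain does not certify optimality when $d_y>d_x$. Neither does any other cheaply queried condition that holds at all well-conditioned optima.

Next, suppose the layers are given explicitly, as circuits with rational constants and gates $+$, $\times$ and $\max\{\cdot,0\}$. Samples are supplied to any requested precision.

**Theorem 4.3.** *Suppose there is a polynomial-time test for explicitly given networks with $H=1$, $d_1=d_x$, $d_y=d_x+1$, $B=d_x^{\,C}$ and $\delta=1/8$. Then a randomized polynomial-time algorithm distinguishes injective Boolean circuits $\{0,1\}^n\to\{0,1\}^m$ from those with at most $2^{n-1}$ distinct outputs.*

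Peikert & Waters (2008) construct computationally indistinguishable distributions of circuits of these two kinds, under the decisional Diffie–Hellman assumption and also under learning with errors. Either assumption therefore rules out such a test.

**Discussion and future work.** Froese et al. (2024) proved that deciding injectivity of a ReLU layer is coNP-complete. Our problem carries further promises: the network is critical, its Jacobian is well conditioned, and a suboptimal point has constant excess risk. The birthday argument we use is standard. Transferring Boolean hardness to continuous inputs with gadgets that switch off near cell boundaries is also an existing idea (Daniely & Vardi, 2021; Chen et al., 2022). What we add is a well-conditioned embedding, with no increase in dimension, that turns hidden collisions into exact critical points.

Our results concern first-order conditions in function space. They make no claim about critical points in the weights of a fixed architecture. We also leave open the bottleneck case $k<\min\{d_x,d_y\}$, and the query complexity for $d_y>d_x$ when $d_x\le3$.

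## References

- E. M. Achour, F. Malgouyres, and S. Gerchinovitz. The loss landscape of deep linear neural networks: a second-order analysis. arXiv:2107.13289, 2021.
- P. Baldi and K. Hornik. Neural networks and principal component analysis: learning from examples without local minima. *Neural Networks*, 1989.
- P. L. Bartlett, S. N. Evans, and P. M. Long. Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012, 2018.
- A. Blum and R. L. Rivest. Training a 3-node neural network is NP-complete. *NIPS*, 1988.
- S. Chen, A. Gollakota, A. R. Klivans, and R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. arXiv:2202.05258, 2022.
- A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.
- V. Froese, M. Grillo, and M. Skutella. Complexity of deciding injectivity and surjectivity of ReLU neural networks. arXiv:2405.19805, 2024.
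- V. Guillemin and A. Pollack. *Differential Topology*. Prentice-Hall, 1974.
- M. Hardt and T. Ma. Identity matters in deep learning. *ICLR*, 2017.
- T. Hastie and W. Stuetzle. Principal curves. *Journal of the American Statistical Association*, 1989.
- K. Kawaguchi. Deep learning without poor local minima. *NIPS*, 2016.
- C. Kuehn and S.-V. Kuntz. Analysis of the geometric structure of neural networks and neural ODEs via Morse functions. arXiv:2405.09351, 2024.
- K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 1987.
- M. Nouiehed and M. Razaviyayn. Learning deep models: critical points and local openness. arXiv:1803.02968, 2018.
- C. Peikert and B. Waters. Lossy trapdoor functions and their applications. *STOC*, 2008.
- M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić, and M. de Hoop. Globally injective ReLU networks. *JMLR*, 2022.
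- M. Trager, K. Kohn, and J. Bruna. Pure and spurious critical points: a geometric study of linear networks. *ICLR*, 2020.
- H. Whitney. Differentiable manifolds. *Annals of Mathematics*, 1936.
- C. Yun, S. Sra, and A. Jadbabaie. Global optimality conditions for deep neural networks. *ICLR*, 2018. arXiv:1707.02444.

## A Analysis of the testing problem

### A.1 Proof of Theorem 4.1

In a negative instance, $\|r\|\le1$ and $\mathbb E\|r\|^2\ge2\delta$, so $\Pr(r\ne0)\ge2\delta$. By Theorem 2.1 and the identity $DF=J_i\,Dz_i$, almost every point with $r\ne0$ has $\operatorname{rank}DF<d_y$. The acceptance probability is at most $(1-2\delta)^{1/\delta}\le e^{-2}$.

In a positive instance, $\sigma_Q(F)>0$. We show that $DF$ has full rank almost everywhere on $Q$. Otherwise, for some $q<d_y$, the set $T$ of interior points where the rank is $q$ has positive measure. Let $x\in T$ be a Lebesgue density point. Since $q<d_y\le d_x$, there are unit vectors $u,v$ with $DF(x)u=0$ and $v^TDF(x)=0$.

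In singular vector bases for $DF(x)$, write
$$DF(y)=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}.$$
Near $x$, the $q\times q$ block $A_{11}$ has bounded inverse and the other blocks are $O(\|y-x\|)$. For $y\in T$, the rank constraint gives $A_{22}=A_{21}A_{11}^{-1}A_{12}$, read as zero if $q=0$. Hence $v^TDF(y)u=O(\|y-x\|^2)$ on $T$.

As $x$ is a density point, the gradient of this function vanishes at $x$. That is, $v^TD^2F(x)[u,\cdot]=0$. Taking $x'=x+tu$ with $t\to0$ now sends all three terms in the definition of $\sigma_Q(F)$ to zero, a contradiction. ∎

### A.2 A family of local diffeomorphisms

Let $n,m\ge1$, let $M\ge2$ be even, and suppose $\ell:=d_x-n\ge n+m+1$. Let $\Gamma$ be the set of midpoints of the $M$ equal subintervals of $[-1,1]$. The cube $[-1,1]^n$ is a union of $N=M^n$ closed cells, which we identify with their centers $c\in\Gamma^n$. Fix any labeling $\pi:\Gamma^n\to\Gamma^m$.

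Let $\psi(a)=630\int_0^a u^4(1-u)^4\,du$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. This is a $C^4$ function. With $\tau=1/(8n)$, define
$$w_c(s)=\prod_{i=1}^n\psi\Big(\frac{1-M|s_i-c_i|}{\tau}-1\Big),\qquad\chi_c(s)=\prod_{i=1}^n\psi\Big(\frac{1-M|s_i-c_i|}{\tau}-3\Big).$$
Both functions are $C^4$, take values in $[0,1]$, and are supported in the interior of cell $c$. We have $w_c=1$ near the support of $\chi_c$. Also, $\chi_c=1$ on a fraction $(1-4\tau)^n\ge1/2$ of the cell.

Define
$$f(s)=(s,0,0)+\sum_cw_c(s)\,(-c,\ 1,\ \pi(c))\in\mathbb R^n\times\mathbb R\times\mathbb R^m,$$
and pad $f$ with zeros so that it takes values in $\mathbb R^\ell$. Near the support of $\chi_c$,
$$f(s)=(s-c,\ 1,\ \pi(c)).\tag{7}$$
Thus $f$ moves the middle of each cell to a location determined only by its label. We thicken $f$ to a map between spaces of equal dimension:
$$G(s,t)=\big(f(s)+\varepsilon t,\ \varepsilon\,Df(s)^Tt\big),\qquad(s,t)\in\mathbb R^n\times\mathbb R^\ell=\mathbb R^{d_x}.$$
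This map is $C^3$. It is admissible, because $Df$ is bounded and $0$ lies on a cell boundary.

**Lemma A.1.** *There is an absolute constant $C_0$ and a rational $\varepsilon>0$, independent of $\pi$, such that the following hold with $B_0=(d_xM)^{C_0}$.*

1. *The first three derivatives of $G$ are bounded by $B_0$ on $Q$.*
2. *If $x=(s,t)$ and $x'=(s',t')$ are in $Q$, and $s,s'$ lie in the same cell or in cells with different labels, then $\|G(x)-G(x')\|\ge\|x-x'\|/B_0$.*
3. *$\sigma_{\min}(DG)\ge1/B_0$ on $Q$.*

*Proof.* A partial derivative of $w_c$ of order $j\le4$ is $O((M/\tau)^j)$, and the supports of the $w_c$ are disjoint. Hence the first four derivatives of $f$ are bounded by an integer $A$ that is polynomial in $d_xM$ and independent of $\pi$. Set
$$\kappa=3Mn,\qquad\varepsilon_0=\frac1{4A\kappa^2},\qquad\varepsilon=\frac{\varepsilon_0}{d_x}.$$
Then $\|\varepsilon t\|\le\varepsilon_0$ on $Q$, and part 1 follows.

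For part 2, let $\Delta$ denote an unprimed quantity minus its primed version. Let $s,s'$ lie in cells $c,c'$, and put $w=w_c(s)$ and $w'=w_{c'}(s')$. The three blocks of $\Delta f$ are
$$\Delta_1=\Delta s-wc+w'c',\qquad\Delta_2=w-w',\qquad\Delta_3=w\pi(c)-w'\pi(c').$$
Consequently,
$$\Delta s=\Delta_1+\Delta_2c+w'(c-c'),\qquad w'(\pi(c)-\pi(c'))=\Delta_3-\Delta_2\pi(c).$$
If $c=c'$, the last term of the first identity vanishes. If the labels differ, they differ by at least $2/M$ in some coordinate, and the second identity gives $w'\le M\|\Delta f\|$. In both cases,
$$\|\Delta s\|\le(1+\sqrt n+2M\sqrt n)\|\Delta f\|\le\kappa\|\Delta f\|.\tag{8}$$

Now write $y=\varepsilon t$ and $y'=\varepsilon t'$. The two blocks of $\Delta G$ give
$$\|\Delta f+\Delta y\|\le\|\Delta G\|,\qquad\|Df(s)^T\Delta y\|\le\|\Delta G\|+A\varepsilon_0\|\Delta s\|.$$
Since $\|\Delta f-Df(s)\Delta s\|\le A\|\Delta s\|^2/2$ and $\|\Delta y\|\le2\varepsilon_0$, it follows that
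$$|\langle\Delta f,\Delta y\rangle|\le\|\Delta s\|\|\Delta G\|+2A\varepsilon_0\|\Delta s\|^2.$$
Combining this with (8),
$$\frac{\|\Delta s\|^2}{\kappa^2}\le\|\Delta f\|^2=\langle\Delta f,\Delta f+\Delta y\rangle-\langle\Delta f,\Delta y\rangle\le(A+1)\|\Delta s\|\|\Delta G\|+\frac{\|\Delta s\|^2}{2\kappa^2}.$$
So $\|\Delta s\|\le2\kappa^2(A+1)\|\Delta G\|$. Moreover, $\varepsilon\|\Delta t\|\le\|\Delta G\|+A\|\Delta s\|$. As $A$, $\kappa$ and $1/\varepsilon$ are polynomial in $d_xM$, part 2 follows.

Part 2 gives part 3 at interior points of $Q$ for which $s$ is interior to a cell. Continuity extends it to $Q$. ∎

### A.3 From collisions to critical points

Let $d_y>d_x$ and $B\ge B_0$. Take $h_1=(G,0)$, and let every later layer copy the first $d_x$ coordinates and set the others to zero. Then $F=(G,0)$. The last standard basis vector $e\in\mathbb R^{d_y}$ satisfies $e^TJ_i=0$ for all $i\le H$.

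Choose a possibly incomplete matching of cells, in which matched cells have equal labels. Give the two cells in each pair opposite signs. For uniform $X=(s,t)\in Q$ with $s$ in cell $c$, define
$$Y=F(X)+\xi\,\chi_c(s)\,e.\tag{9}$$
Here $\xi$ is the sign of $c$ if $c$ is matched, and a fresh uniform sign otherwise. The resulting target is admissible, and $\|Y-F(X)\|\le1$.

**Lemma A.2.** *The network is critical for (9). If a fraction $\mu$ of the cells is matched, its excess risk is at least $\mu/4$. If $\pi$ is injective, the instance is positive.*

*Proof.* The residual is parallel to $e$, so (1) vanishes for $i\le H$. For matched cells $c,c'$, translate $s$ by $c'-c$ on the support of $\chi_c$. This preserves volume and reverses the residual. By (7) it preserves $f$ and $Df$, hence also $G$ and $Z_H$. The contributions of the two cells to (1) with $i=H+1$ therefore cancel. Unmatched cells have zero residual.

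The residual has norm one on at least half of each matched cell, which gives the bound $\mu/4$. If $\pi$ is injective, no cells are matched and $h^*=F$. Lemma A.1(2) then gives $\sigma_Q(h^*)\ge1/B$. ∎

### A.4 Proof of Theorem 4.2

Take $C=24C_0$, where we may assume that $C_0$ is a positive integer.

**Lower bound.** Put $n=m=\lfloor(d_x-1)/3\rfloor\ge d_x/6$. Let $M$ be the largest even integer with $(d_xM)^{C_0}\le B$. Since $B^{1/(2C_0)}\ge4d_x$, we have
$$M\ge B^{1/C_0}/d_x-2\ge B^{1/(2C_0)},\qquad\text{and so}\qquad\sqrt N\ge B^{d_x/C}.$$

Consider two random instances.

- In the first, $\pi$ is a uniformly random permutation of $\Gamma^n$.
- In the second, the cells are paired by a uniformly random perfect matching. The pairs receive uniformly random distinct labels, and the opposite signs within each pair are assigned independently at random.

By Lemma A.2, the first instance is always positive and the second is always negative. Both satisfy the Jacobian promise, by Lemma A.1(3).

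The answer to a query depends on at most one cell, which we say it *touches*. We help the test by revealing the label of this cell and, for a sample, the sign $\xi$. Call a query *bad* if it is a sample that falls in a previously touched cell, or if, in the second experiment, it touches the partner of a previously touched cell.

Until a bad query occurs, both experiments give each new cell a uniform unused label, and each sample a fresh uniform sign. We can therefore couple them to produce identical transcripts up to that time.

Suppose the test makes at most $T\le N/2$ queries, and that $j<T$ cells have been touched without a bad query. By symmetry, their partners form a uniform $j$-element subset of the untouched cells. The next query is bad with conditional probability at most
$$\frac jN+\frac j{N-j}\le\frac{3j}N.$$
The two acceptance probabilities thus differ by at most $3T^2/(2N)$. They must differ by at least $1/3$, so $T\ge\sqrt N/3$. This inequality also holds when $T>N/2$.

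**Upper bound.** Query $F$ on a grid that comes within distance $\rho=1/(4B^2)$ of every point of $Q$. This takes at most $\lceil4B^2\sqrt{d_x}\rceil^{d_x}\le B^{3d_x}$ queries. Accept if and only if the answers agree with the end-to-end map $F'$ of some positive instance.

Positive instances are accepted. If any instance is accepted, Taylor's theorem gives, on $Q$,
$$\|D^2(F-F')\|\le2B\rho=\frac1{2B},\qquad\|D(F-F')\|\le B\rho^2\le\frac1{2B}.$$
As $Q$ is convex, each term in the definition of $\sigma_Q$ differs by at most $1/(2B)$ between $F$ and $F'$. Hence $\sigma_Q(F)>0$, and $h$ is a global minimum by Theorems 2.1 and 2.2. ∎

**Remark.** With a different input distribution, the negative targets can be made nondegenerate as well. Let $X$ be uniform on $Q'=\{(s,t)\in Q:\sum_c\chi_c(s)=1\}$, a known set with at least half the volume of $Q$. The proof of the lower bound is unchanged. On $Q'$, the targets of matched cells differ by $2$ in the last coordinate. Together with Lemma A.1(2), this gives $\sigma_{Q'}(h^*)\ge1/B$ in both experiments.

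### A.5 Proof of Theorem 4.3

Given a Boolean circuit, take $M=2$, identify bits with $\Gamma=\{\pm1/2\}$, and let $\pi$ be the function it computes. Put $d_x=2n+m+1$, so that $B_0=(2d_x)^{C_0}\le d_x^{\,C}$.

A circuit for $G$ can be built in polynomial time. The function $w=\sum_cw_c$ is a product of $n$ univariate factors. These factors and their derivatives are continuous piecewise polynomials with rational coefficients and breakpoints, so $w$ and $\nabla w$ have small circuits. On the support of $w$ we have $|s_i|\ge\tau/2$, so the cell center is obtained exactly by clipping each $s_i/\tau$ to $[-1/2,1/2]$. We then compute $\pi(c)$ by replacing Boolean gates with minima and negations. Off the support of $w$, these intermediate values are multiplied by $w=0$ or $\nabla w=0$, so they do not matter.

Run the test on this network, supplying samples from (9) with a fresh uniform sign each time. Such samples can be generated to any requested precision in polynomial time. Let $T$ be a polynomial bound on the running time of the test. If $T^2>2^n/100$, decide the problem by enumerating all Boolean inputs instead.

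If $\pi$ is injective, the simulated samples come from a positive instance. The test accepts with probability at least $2/3$.

If $\pi$ has at most $2^{n-1}$ values, match as many cells as possible within each fiber. At most one cell per fiber is left over, so at least half of all cells are matched. By Lemma A.2, every choice of opposite signs gives a negative instance. Choose these signs at random. Samples from that instance can be coupled with the simulated samples unless two of them fall in one cell, which has probability at most $T^2/2^n\le1/100$. The test therefore rejects the simulation with probability at least $2/3-1/100$. Independent repetition completes the algorithm. ∎

## B Deferred proof

### B.1 Proof of Proposition 2.3

**Part 1.** Apply Lemma 3.2, with parameter $A$, to the maps
$$(x,x')\mapsto f_A(x)-f_A(x')\quad(x\ne x'),\qquad(x,u)\mapsto Df_A(x)u\quad(u\ne0).$$
Both have surjective derivative in $A$. So for almost every $A$, zero is a regular value of both.

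Fix such an $A$, and suppose $\sigma_K(f_A)=0$ for a compact $K$. Pass to a minimizing sequence along which $x$, $x'$, $v$ and $u=(x-x')/\|x-x'\|$ converge. If the limits of $x$ and $x'$ differ, they form a zero of the first map at which $v^T$ annihilates the derivative. If they coincide, then in the limit
$$Df_A(x)u=0,\qquad v^TDf_A(x)=0,\qquad v^TD^2f_A(x)[u,\cdot]=0.$$
This is a zero of the second map at which $v^T$ annihilates the derivative. Both cases contradict regularity.

**Part 2.** Suppose $z_i(x)=z_i(x')$ for distinct $x,x'\in K$, and let $v$ be a unit vector. The first term in the definition of $\sigma_K(F)$ is zero. By (4), the other two are at most $\Lambda\|J_i(x)^Tv\|$. Hence $\|J_i(x)^Tv\|\ge\sigma_K(F)/\Lambda$ at every collision.

By Lemma 3.1(3), $r_i$ vanishes away from collisions. Lemma 3.1(2) then gives
$$\mathbb E\|r_i\|^2\le\frac{\Lambda^2}{\sigma_K(F)^2}\,\mathbb E\|g_i-P_ig_i\|^2\le\frac{\Lambda^2}{\sigma_K(F)^2}\,\mathbb E\|g_i\|^2.$$
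Summing over the orthogonal decomposition in Lemma 3.1(1) proves the claim. ∎
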